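\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Optimal Graph Embeddings via Rectangular Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bind-and-sum embedding stores a graph with $k$ edges as one vector in $\R^D$ and detects walks of length $n$ by an operation of degree $n$ on that vector. Qiu's analysis of tensor-spherical embeddings gives a capacity of $D^{3/4}$ edges for edge composition ($n=2$) and suggests $D^{(n+1)/(2n)}$ at order $n$. We determine the optimal capacity at every order for graphs of bounded degree. Rectangular tensor products raise the capacity of edge composition to order $D$, and they improve the exponent at every even order. We prove a matching lower bound for all edge codes and all scores of degree at most $n$: with $m=\lceil n/2\rceil$, the least memory giving error probability $\delta$ is $\Theta(k^{2-1/m}\log^{1/m}(1/\delta))$ whenever $e^{-ck}\le\delta\le k^{-n-2}$. We also find the trade-off between memory and the dimension of the composed embedding. It shows that Qiu's exponents are the optimal ones when the composed embedding must again lie in $\R^D$.
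\end{abstract}

\newpage
\section{Introduction}
The adjacency matrix $A=\sum_{u\to v}e_ue_v^T$ of a directed graph supports edge composition by matrix multiplication, since $(A^n)_{uw}$ counts the walks of length $n$ from $u$ to $w$. Qiu \cite{Qiu} compresses $A$ by replacing each $e_v$ with a random unit vector $\phi(v)\in\R^d$:
\[
G=\sum_{u\to v}\phi(u)\phi(v)^T \qquad;\qquad \phi(u)^TG^n\phi(w)\approx (A^n)_{uw}.
\]
This tensor-spherical embedding has memory $D=d^2$. The main quantitative result of \cite{Qiu} is its memory-capacity analysis. After edge composition in a graph with $k$ edges, a true edge outscores $M$ spurious ones with probability approximately at least
\begin{equation}\label{eq:old}
1-M\exp(-cD^{3/2}/k^2).
\end{equation}
The capacity is thus of order $D^{3/4}$, and a variance heuristic gives $D^{(n+1)/(2n)}$ at order $n$.

Edge composition involves three vertices and two edges. If the three vertex positions use codes of dimensions $a,b,a$, then the leading noise term has variance $k^2/(a^2b)$, while the memory is only $2ab$. \textbf{Alternating long and short codes therefore lowers the noise at no cost in memory.} One may then ask whether some other binding or composition rule does better still. We answer this for all bind-and-sum schemes on graphs of bounded degree. The main result is Theorem \ref{thm:main}, which has three consequences.
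\begin{enumerate}
\item \emph{Larger capacity.} For $D\le ck^2$, rectangular embeddings improve \eqref{eq:old} to
\[
1-4M\exp(-cD/k).
\]
At order $n$, with $m=\lceil n/2\rceil$, the exponent is $cD^m/k^{2m-1}$.
\item \emph{Optimality.} Once $D^m/k^{2m-1}\ge\log k$, no choice of vertex code, binding operation and score of degree at most $n$ improves this exponent by more than a constant factor.
\item \emph{Closed schemes.} If the result of composition must again be a vector in $\R^D$, read by linear queries, then the optimal exponent is $D^{(n+1)/2}/k^n$ in the same sense. This is the scaling predicted in \cite{Qiu}.
\end{enumerate}
Ignoring logarithmic factors, the capacities compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
& $n=2$ & $n=3$ & $n=4$ & general $n$\\
\hline
Hadamard-Rademacher \cite{Qiu} & $D^{1/2}$ & $D^{1/3}$ & $D^{1/4}$ & $D^{1/n}$\\
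Tensor-spherical \cite{Qiu} & $D^{3/4}$ & $D^{2/3}$ & $D^{5/8}$ & $D^{(n+1)/(2n)}$\\
Optimum over all schemes & $D$ & $D^{2/3}$ & $D^{2/3}$ & $D^{m/(2m-1)}$\\
\hline
\end{tabular}
\end{center}

\section{Related Work}
Tensor product binding is due to Smolensky \cite{Smolensky}. The closest work to ours is \cite{Qiu}, from which we take the problem and the recovery criterion. Its bound \eqref{eq:old} is an approximation, derived for nuisance edges that are disjoint or meet only at the queried path. Our proofs do not use it, and our upper bounds cover every graph of bounded degree. In a sequel \cite{Qiu2}, Qiu shows that the tensor product is the smallest representation with \emph{errorless} unbinding, which does not limit schemes that tolerate noise.

Capacity bounds for set membership and intersection in hyperdimensional computing appear in \cite{Thomas,Clarkson}. Hiratani and Sompolinsky \cite{Hiratani} optimize quadratic bindings for one unbinding step. More recently, Kumar \cite{Kumar} studied the failure of two-hop queries in holographic memories experimentally, and Ravfogel et al.\ \cite{Ravfogel} proved capacity bounds for multi-hop recall in transformers, where the parameters may depend on the stored relations.

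The ingredients of our construction are familiar from sketching. Sarl\'os \cite{Sarlos} inserts random projections into matrix products, Apers, Cornelissen and Wang \cite{Apers} treat products of several matrices, and Tang, Chen and Mitra \cite{TCM} summarize graphs by hashed adjacency matrices, including non-square ones. The general guarantees for join and tensor network sketches \cite{Dobra,Heddes} give memory $O(k^n\log(1/\delta))$ when applied directly to our problem. Nonlinear decoders can recover a sparse graph from a two-sided sketch of nearly linear size \cite{Dasarathy}, but they do not respect superposition and lie outside the model of \cite{Qiu}.

Our contributions are the optimal choice of dimensions, with its tail bound, and the lower bound for arbitrary schemes. The latter rests on a trilinear relative of the rank bounds of Welch \cite{Welch} and Alon \cite{Alon}, with the exponents of the Loomis--Whitney inequality \cite{LW}. Its proof borrows the leave-one-out argument for leverage scores from \cite{Cohen}. We also use the standard encoding of parity by two crossing paths, and the observation of Minsky and Papert \cite{MP} that a polynomial with the sign of parity must have full degree.

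\section{Notation and Terminology}\label{sec:notation}
A \emph{$(k,L)$-graph} is a directed graph on a finite set $V$ with at most $k$ edges, no repeated edges, and all in- and out-degrees at most $L$. Its adjacency matrix is $A$. We fix an order $n\ge1$ and put $m=\lceil n/2\rceil$. A pair $(u,w)$ is \emph{true} if $(A^n)_{uw}>0$ and \emph{spurious} otherwise.

A \emph{scheme} on $V$ with \emph{memory} $D$ and \emph{width} $W$ is a random choice, independent of the graph, of
\begin{enumerate}
\item an edge code $\psi(u,v)\in\R^D$ for each $u,v\in V$;
\item score polynomials $f_{uw}:\R^D\to\R$ of degree at most $n$, for $u,w\in V$, which together span a vector space of dimension at most $W$.
\end{enumerate}
A graph is embedded as $G=\sum_{u\to v}\psi(u,v)$, and the score of $(u,w)$ is $f_{uw}(G)$. We allow $W=\infty$. As in \cite{Qiu}, the codebook does not count toward memory.

An operation of order $n$ that respects superposition is multilinear in $n$ embeddings, so it gives scores of degree $n$. If it returns a vector in $\R^W$ that is read by linear queries, the scheme has width $W$. We call schemes of width $D$ \emph{closed}. The tensor-spherical and Hadamard-Rademacher schemes are both closed.

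A scheme has \emph{error} at most $\delta$ if
\[
\Prob\big(f_{uw}(G)\le f_{u'w'}(G)\big)\le\delta
\]
for every $(k,L)$-graph, true pair $(u,w)$ and spurious pair $(u',w')$. A true pair then beats $M$ spurious pairs with probability at least $1-M\delta$. The scheme has \emph{mean-square error} at most $\varepsilon^2$ if $\E(f_{uw}(G)-(A^n)_{uw})^2\le\varepsilon^2$ for every $(k,L)$-graph and every pair.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The positive constants $c,C$ may change between occurrences.

\section{Embedding Method Overview}
Fix dimensions $d_0,\dots,d_n$. Give each vertex $v$ codes $\phi_0(v),\dots,\phi_n(v)$, with $\phi_i(v)$ uniform on the unit sphere of $\R^{d_i}$ and all codes independent. The \emph{rectangular embedding} binds an edge by
\[
\psi(u,v)=\big(\phi_0(u)\phi_1(v)^T,\ \phi_1(u)\phi_2(v)^T,\ \dots,\ \phi_{n-1}(u)\phi_n(v)^T\big).
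\]
This is a bilinear binding: it keeps the blocks just above the diagonal in the tensor product of the concatenated codes. If $\Phi_i$ is the matrix with columns $\phi_i(v)$, then $G=(G_1,\dots,G_n)$ with $G_i=\Phi_{i-1}A\Phi_i^T$. Composition is still matrix multiplication, and the score is
\[
f_{uw}(G)=\phi_0(u)^TG_1G_2\cdots G_n\,\phi_n(w).
\]
The memory is $\sum_id_{i-1}d_i$ and the width is $d_0d_n$. The product $G_1\cdots G_n$ need not be formed. Multiplying from left to right answers a query in time proportional to the memory, which is also the cost of adding or deleting an edge.

\section{Spherical Codes and Gram Matrices}
All noise in a query comes from the off-diagonal entries of the Gram matrices $\Phi_i^T\Phi_i$. We control one of them at a time by standard decoupling \cite[Section 6.1]{Vershynin}. We also use the following consequence of Gaussian concentration \cite[Section 5.2]{Vershynin}: for a standard Gaussian vector $g$, a matrix $B$ and $p\ge1$,
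\begin{equation}\label{eq:gauss}
\|Bg\|_{L^p}\le\|B\|_F+C\sqrt p\,\|B\|.
\end{equation}

\begin{theorem}[Gram Matrix Noise]\label{thm:gram}
Let $\Phi$ have independent columns, uniform on the unit sphere of $\R^d$, and let $\Delta=\Phi^T\Phi-I$. For a fixed matrix $B$, a fixed vector $y$ and $1\le p\le d$,
\[
\|B\Delta y\|_{L^p}\le \frac{C}{\sqrt d}\big(\|B\|_F+\sqrt p\,\|B\|\big)\|y\|,
\]
where $C$ is absolute.
\end{theorem}
\begin{proof}
Let $J$ be diagonal with independent entries uniform on $\{0,1\}$. As $\Delta$ has zero diagonal, $\Delta=4\E_J[J\Phi^T\Phi(I-J)]$. By the triangle inequality, it suffices to bound $BJ\Phi^T\Phi(I-J)y$ for each fixed $J$.

Realize $\Phi$ by normalizing the columns of a standard Gaussian matrix $\Gamma$. The column lengths are independent of each other and of $\Phi$, with mean $\rho\ge\sqrt{2d/\pi}$. Each nonzero entry of $J\Gamma^T\Gamma(I-J)$ involves two different columns, so
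\[
\E[J\Gamma^T\Gamma(I-J)\mid\Phi]=\rho^2J\Phi^T\Phi(I-J).
\]
By Jensen's inequality, the norm we want is at most $\rho^{-2}\|BJ\Gamma^T\Gamma(I-J)y\|_{L^p}$. Since $\Gamma J$ and $\Gamma(I-J)$ are independent, $\|BJ\Gamma^T\Gamma(I-J)y\|$ is distributed as $\|(I-J)y\|\,\|g\|\,\|BJg'\|$, where $g\in\R^d$ and $g'$ are independent standard Gaussian vectors. Now \eqref{eq:gauss} gives $\|g\|_{L^p}\le C\sqrt d$ and $\|BJg'\|_{L^p}\le\|B\|_F+C\sqrt p\,\|B\|$.
\end{proof}

\section{Rectangular Embeddings: Edge Composition}
\subsection{Query Error and Correct Recovery}
\begin{theorem}[Rectangular Embeddings: Query Error]\label{thm:upper}
Suppose $d_i\le k$ for all $i$, and let $Q=d_0d_1\cdots d_n/k^n$. For any $(k,L)$-graph and any pair $(u,w)$, let $\epsilon=f_{uw}(G)-(A^n)_{uw}$. With constants depending only on $n$ and $L$:
\begin{enumerate}
\item $\|\epsilon\|_{L^p}\le C\sqrt{p/Q}$ for $1\le p\le Q$.
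\item $\Prob(|\epsilon|\ge\frac12)\le2e^{-cQ}$.
\end{enumerate}
\end{theorem}
\begin{proof}
With $\Delta_i=\Phi_i^T\Phi_i-I$, the score is
\[
e_u^T(I+\Delta_0)A(I+\Delta_1)A\cdots A(I+\Delta_n)e_w.
\]
Hence $\epsilon$ is the sum, over nonempty $S=\{i_1<\dots<i_s\}\subseteq\{0,\dots,n\}$, of
\[
\epsilon_S=e_u^TA^{i_1}\Delta_{i_1}A^{i_2-i_1}\Delta_{i_2}\cdots\Delta_{i_s}A^{n-i_s}e_w.
\]
Apply Theorem \ref{thm:gram} to $\Delta_{i_1},\dots,\Delta_{i_s}$ in turn, each time conditioning on the matrices to the right. For $1\le p\le\min_id_i$ this gives
\begin{equation}\label{eq:term}
\|\epsilon_S\|_{L^p}\le
\frac{C^s\sqrt p\,\|e_u^TA^{i_1}\|\,\|A^{n-i_s}e_w\|}{\prod_{i\in S}\sqrt{d_i}}
\prod_{j=2}^s\Big(\|A^{i_j-i_{j-1}}\|_F+\sqrt p\,\|A^{i_j-i_{j-1}}\|\Big),
\end{equation}
with $C$ absolute. The row and column sums of $A$ are at most $L$, so $\|A\|\le L$ and $\|A^r\|_F\le L^{r-1}\sqrt k$ for $r\ge1$. Since $Q\le\min_id_i\le k$, for $p\le Q$ we obtain
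\[
\|\epsilon_S\|_{L^p}^2\le \frac{Cp}{k}\prod_{i\in S}\frac{k}{d_i}\le\frac{Cp}{k}\prod_{i=0}^n\frac{k}{d_i}=\frac{Cp}{Q}.
\]
The triangle inequality proves the first claim, say with constant $C_0\ge1$.

For the second, take $p=Q/(2eC_0)^2$. If $p\ge1$, Markov's inequality gives $\Prob(|\epsilon|\ge\frac12)\le e^{-p}$. If $p<1$, then $2e^{-p/2}>1$. In both cases the probability is at most $2e^{-p/2}$.
\end{proof}

\begin{corollary}[Rectangular Embeddings: Correct Recovery]\label{cor:upper}
The scheme has error at most $4e^{-cQ}$. Rounding its scores recovers all of $A^n$ with probability at least $1-2|V|^2e^{-cQ}$.
\end{corollary}
\begin{proof}
The entries of $A^n$ are integers, so both claims follow from a union bound.
\end{proof}

\subsection{Impact of Vertex Connectivity}
For $n=2$ we keep track of the degree $L$. Corollary \ref{cor:degree} will show that the resulting dependence is optimal.

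\begin{theorem}[Edge Composition with Connectivity]\label{thm:degree}
Let $n=2$, $L\le k$ and $D\ge2kL$. Take $d_0=d_2=a=\lfloor k/L\rfloor$ and $d_1=b=\lfloor D/(2a)\rfloor$. The rectangular embedding has memory at most $D$ and error at most
\[
4\exp\Big(-c\min\Big\{\frac{D}{kL},\frac{k}{L^4}\Big\}\Big),
\]
where $c$ is absolute.
\end{theorem}
\begin{proof}
Let $Q$ denote the minimum, and let $1\le p\le Q/4$. We have $a\ge k/(2L)$ and $b\ge D/(4a)\ge DL/(4k)$, so $p\le\min(a,b,k/L^2)$. For $r\ge1$ it follows that $\|A^r\|_F+\sqrt p\,\|A^r\|\le2L^{r-1}\sqrt k$. The rows and columns of $A^r$ have norm at most $L^{r-1/2}$. By \eqref{eq:term}, $\|\epsilon_S\|_{L^p}^2$ is at most $Cp$ times the quantity listed below:
\[
\begin{array}{c|c|c|c|c}
\{0\},\{2\}&\{1\}&\{0,1\},\{1,2\}&\{0,2\}&\{0,1,2\}\\ \hline
L^3/a&L^2/b&kL/(ab)&kL^2/a^2&k^2/(a^2b)
\end{array}
\]
Each is at most $8/Q$, so $\|\epsilon\|_{L^p}\le C\sqrt{p/Q}$. We finish as in Theorem \ref{thm:upper} and Corollary \ref{cor:upper}; the value of $p$ chosen there is below $Q/4$.
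\end{proof}

\section{Superposition and Crosstalk}
We now prepare the lower bound. A score that responds to composable edges must also respond slightly to unrelated ones. We measure this \emph{crosstalk} by the truncated square
\[
\chi(s)=\min(s^2,1).
\]
Truncation is needed because an arbitrary scheme may take enormous values on rare inputs. For a matrix $M$, let $\chi(M)$ be the sum of $\chi$ over its entries. We show that low dimension forces crosstalk, while a small error probability limits it.

\subsection{Dimension and Crosstalk}
Let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of $M$, extended by zeros. We use the bound $s_j(M)\le\|M\|_F/\sqrt j$ and the inequalities \cite[Theorem 3.3.16]{HJ}
\begin{equation}\label{eq:weyl}
s_{i+j-1}(M+M')\le s_i(M)+s_j(M')\quad;\quad s_{i+j-1}(MM')\le s_i(M)s_j(M').
\end{equation}

\begin{theorem}[Crosstalk of a Triangle]\label{thm:triangle}
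Let $x,y,z$ be independent random variables with finitely many values, and let
\[
X=X(x,y)\in\R^{r_1},\qquad Y=Y(y,z)\in\R^{r_2},\qquad Z=Z(z,x)\in\R^{r_3}.
\]
Let $T$ be a trilinear form with $\Prob(|T(X,Y,Z)|\ge1)\ge\frac14$. If $X',Y',Z'$ are independent and have the laws of $X,Y,Z$ respectively, then
\[
\E\,\chi\big(T(X',Y',Z')\big)\ge\frac{c}{\sqrt{r_1r_2r_3}},
\]
where $c$ is absolute.
\end{theorem}
\begin{proof}
\emph{Step 1: a random vector is a short combination of its copies.} Say that $v_0$ is \emph{covered} by $v_1,\dots,v_s$ if $v_0=\sum_{j\ge1}a_jv_j$ with $\sum_ja_j^2\le1$. We claim that for i.i.d.\ vectors $v_0,\dots,v_s\in\R^r$ and $s=48r$, this fails with probability at most $1/24$.

Let $\Pi$ be the orthogonal projection of $\R^{s+1}$ onto the row space of the matrix with columns $v_0,\dots,v_s$. Its trace is at most $r$. By exchangeability and Markov's inequality, $\Prob(\Pi_{00}>\frac12)\le2r/(s+1)<1/24$. Multiplying the matrix by $\Pi$ on the right leaves it unchanged, and $\Pi^2=\Pi$, so
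\[
(1-\Pi_{00})v_0=\sum_{j\ge1}\Pi_{j0}v_j\qquad;\qquad\sum_{j\ge1}\Pi_{j0}^2=\Pi_{00}(1-\Pi_{00}).
\]
Thus $v_0$ is covered whenever $\Pi_{00}\le\frac12$.

\emph{Step 2: a matrix with a large diagonal.} Let $\kappa=\E\chi(T(X',Y',Z'))$ and $t=\lceil\sqrt{r_1r_2/r_3}\,\rceil$. Draw $x$, $z$ and copies $y_1,\dots,y_t$ of $y$, all independent. Put $X_i=X(x,y_i)$, $Y_i=Y(y_i,z)$ and $Z=Z(z,x)$. Independently of these and of each other, draw $48r_1$ copies $X'_\alpha$ of $X$, $48r_2$ copies $Y'_\beta$ of $Y$, and $48r_3$ copies $Z'_\gamma$ of $Z$.

Let $I$ be the set of $i\le t$ for which $|T(X_i,Y_i,Z)|\ge1$ and each of $X_i,Y_i,Z$ is covered by its list of copies. By Step 1,
\[
\E|I|\ge t\big(\tfrac14-\tfrac3{24}\big)=t/8.
\]
Split the matrix $(T(X_i,Y_j,Z))_{i,j\in I}$ into its diagonal part $\Lambda$ and its off-diagonal part $O$, and let $M_{\alpha\beta}=T(X'_\alpha,Y'_\beta,Z)$. The covering coefficients form matrices $P_1,P_2$, each with $|I|$ rows of norm at most one, such that
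\begin{equation}\label{eq:factor}
\Lambda=P_1MP_2^T-O.
\end{equation}
For distinct $i,j\in I$, the covering of $Z$ and the Cauchy--Schwarz inequality give $\chi(O_{ij})\le\sum_\gamma\chi(T(X_i,Y_j,Z'_\gamma))$. For fixed $i\ne j$, the vectors $X_i,Y_j,Z'_\gamma$ are independent. So are $X'_\alpha,Y'_\beta,Z$. Therefore
\begin{equation}\label{eq:means}
\E\chi(O)\le48r_3\,t(t-1)\,\kappa\qquad;\qquad\E\chi(M)=48^2r_1r_2\,\kappa.
\end{equation}

\emph{Step 3: comparing singular values.} Let $\nu=\chi(M)+\chi(O)$. We show that $|I|\le294\nu$ always. Assume $I$ is nonempty and put $j=\lceil|I|/6\rceil$. It suffices to prove $j\le49\nu$, so we may assume $\nu<j$.

Fewer than $j$ entries of $M$ exceed one in absolute value, so these form a matrix of rank less than $j$. The other entries form a matrix of Frobenius norm at most $\sqrt\nu$. By \eqref{eq:weyl}, $s_{2j-1}(M)\le\sqrt{\nu/j}$, and the same holds for $O$. Also $s_j(P_1),s_j(P_2)\le\sqrt{|I|/j}\le\sqrt6$. Since $6j-5\le|I|$, \eqref{eq:weyl} and \eqref{eq:factor} give
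\[
1\le s_{6j-5}(\Lambda)\le s_j(P_1)\,s_{2j-1}(M)\,s_j(P_2)+s_{2j-1}(O)\le7\sqrt{\nu/j}.
\]
This proves $j\le49\nu$. Taking expectations, using \eqref{eq:means} and dividing by $t$,
\[
\frac18\le294\,\kappa\Big(\frac{48^2r_1r_2}{t}+48r_3(t-1)\Big)\le294(48^2+48)\,\kappa\sqrt{r_1r_2r_3}.\qedhere
\]
\end{proof}

\subsection{Error Probability and Crosstalk}
We use Bonami's lemma \cite[Section 9.1]{ODonnell}: a polynomial $U$ of degree at most $n$ in independent uniform signs satisfies $\E U^4\le9^n(\E U^2)^2$. With the Paley--Zygmund inequality, it gives
\begin{equation}\label{eq:pz}
\Prob\big(U^2\ge\tfrac12\E U^2\big)\ge9^{-n}/4.
\end{equation}

\begin{theorem}[Crosstalk from Tail Bounds]\label{thm:tails}
Let $T$ be an $n$-linear form. For $1\le i\le n$ let $Y_i=\sum_{j=1}^{h_i}\xi_{ij}b_{ij}$, where the uniform signs $\xi_{ij}$ and the random vectors $b_{ij}$ are all independent, and the law of $b_{ij}$ depends only on $i$. Let $H=h_1\cdots h_n$. Suppose
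\[
\Prob(|T(Y_1,\dots,Y_n)|>1)\le\eta\le e^{-2t}
\]
for an integer $1\le t\le h_1$. Then, with $C$ depending only on $n$,
\[
\E\,\chi\big(T(b_{11},\dots,b_{n1})\big)\le C\Big(\frac1{tH}+\eta\Big).
\]
\end{theorem}
\begin{proof}
Choose $t$ disjoint blocks of $g=\lfloor h_1/t\rfloor$ summands of $Y_1$. Let $U_r$ be the value of $T(\cdot,Y_2,\dots,Y_n)$ on the sum of the $r$th block. Write $\Prob'$ for probability conditional on $Y_2,\dots,Y_n$, and let $\eta'=\Prob'(|T(Y_1,\dots,Y_n)|>1)$.

Under $\Prob'$, the summands of $Y_1$ make i.i.d.\ symmetric contributions. If $U_1,\dots,U_r>1/r$ and the remaining summands have nonnegative total contribution, then $T(Y_1,\dots,Y_n)>1$. Hence $\frac12\Prob'(U_1>1/r)^r\le\frac12\eta'$, that is,
\begin{equation}\label{eq:block}
\Prob'(|U_1|>1/r)\le2(\eta')^{1/r}\qquad(r=1,\dots,t).
\end{equation}
The case $r=1$ gives $\Prob(|U_1|>1)\le2\eta$.

By Markov's inequality, $\eta'\le e^{-t}$ except with probability at most $e^{-t}$. When $\eta'\le e^{-t}$, we have $\Prob'(|U_1|>s)\le2e^{-ts/2}$ for all $0<s\le1$. Indeed, this is trivial for $s<1/t$, and otherwise it follows from \eqref{eq:block} with $r=\lceil1/s\rceil\le2/s$. Consequently
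\[
\E\chi(U_1)\le e^{-t}+\int_0^\infty4se^{-ts/2}\,ds\le\frac{17}{t^2}.
\]

Now condition on all the $b_{ij}$ instead. Then $U_1$ is a polynomial of degree at most $n$ in the signs, with second moment
\[
\Sigma=\sum T(b_{1j_1},\dots,b_{nj_n})^2,
\]
where $j_1$ runs over the first block. This sum has $H'=gh_2\cdots h_n\ge H/(2t)$ terms. By \eqref{eq:pz},
\[
\E\min(\Sigma,2)\le C\,\E\chi(U_1)\le C/t^2\qquad;\qquad\Prob(\Sigma>2)\le C\,\Prob(|U_1|>1)\le C\eta.
\]
The sum of $\chi(T(b_{1j_1},\dots,b_{nj_n}))$ over the same indices is at most $\min(\Sigma,2)+H'\mathbf 1_{\{\Sigma>2\}}$. Its terms are identically distributed, so taking expectations and dividing by $H'$ proves the theorem.
\end{proof}

\section{Binding Comparison: Arbitrary Schemes}
In this section $k\ge4n$ and $2\le L\le k$, and constants depend only on $n$.

\subsection{Test Graphs}
Take disjoint sets $V_0,\dots,V_n$ of $N$ \emph{labels} each, and give each label $x$ two vertices $(x,+1)$ and $(x,-1)$. A \emph{link} in layer $i$ is a pair $e=(x,y)\in V_{i-1}\times V_i$. Inserting $e$ with sign $\sigma$ means adding the two edges $(x,s)\to(y,\sigma s)$ for $s=\pm1$. In any scheme, this adds to the embedding a vector that we can write as $\alpha_e+\sigma\beta_e$, with $\alpha_e,\beta_e\in\R^D$ independent of $\sigma$.

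Draw independent uniform labels $x_i\in V_i$. The \emph{path links} are $\pi_i=(x_{i-1},x_i)$, and the \emph{query} is $q=(x_0,x_n)$. Put $h=\lfloor k/(4n)\rfloor$. Each layer $i$ also receives \emph{nuisance links} $e_{i1},\dots,e_{ih_i}$, with independent uniform signs $\xi_{ij}$, in one of two ways.
\begin{itemize}
\item In the \emph{free test}, every $h_i=h$, and both labels of each nuisance link are drawn independently and uniformly.
\item The \emph{anchored test} differs only in the last layer. There $h_n=\min(L-1,h)$, and each nuisance link runs from an independent uniform label to $x_n$.
\end{itemize}
Let $H=h_1\cdots h_n$. We consider three cases, each with its own number $R$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|l|l|}
\hline
(i)&$n$ odd&free test&$R=D^m$&$H\ge ck^n$\\
(ii)&$n$ even&anchored test&$R=D^m$&$H\ge ck^{n-1}L$\\
(iii)&$n$ even, $W<\infty$&free test&$R=D^m\sqrt W$&$H\ge ck^n$\\
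\hline
\end{tabular}
\end{center}

\begin{theorem}[Crosstalk of a Path]\label{thm:path}
Fix vectors $\beta_e\in\R^D$ for all links, and $n$-linear forms $T_q$ on $\R^D$ for all queries, with the forms spanning a space of dimension at most $W$. In each of the three cases, if $\Prob(T_q(\beta_{\pi_1},\dots,\beta_{\pi_n})\ge1)\ge\frac14$, then
\[
\E\,\chi\big(T_q(\beta_{e_{11}},\dots,\beta_{e_{n1}})\big)\ge c/R.
\]
\end{theorem}
\begin{proof}
In cases (i) and (ii), apply Theorem \ref{thm:triangle} with $x,y$ constant and $z=(x_0,\dots,x_n)$. Take
\[
X=1\in\R\qquad;\qquad Y=\beta_{\pi_1}\otimes\beta_{\pi_3}\otimes\cdots\otimes\beta_{\pi_{2m-1}}\in\R^{D^m},
\]
and let $Z\in\R^{D^m}$ represent the $m$-linear form obtained by filling the even slots of $T_q$ with $\beta_{\pi_2},\beta_{\pi_4},\dots$. Then $X\langle Y,Z\rangle=T_q(\beta_{\pi_1},\dots,\beta_{\pi_n})$.

In $\langle Y',Z'\rangle$, the odd links come from one random path, while $q$ and the even links come from another. The odd links of a path are independent and uniform. So are its query and its even links, except that for even $n$ the last link ends at the last label of $q$. This is exactly the joint law of $q,e_{11},\dots,e_{n1}$ in the respective test, and $\sqrt{r_1r_2r_3}=D^m$.

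In case (iii), take $x=x_0$, $y=x_1$, $z=(x_2,\dots,x_n)$, and
\[
X=\beta_{\pi_1},\qquad Y=\bigotimes_{i=1}^m\beta_{\pi_{2i}},\qquad Z=T_q\otimes\bigotimes_{i=2}^m\beta_{\pi_{2i-1}}.
\]
These are functions of $(x,y)$, $(y,z)$ and $(z,x)$, and they lie in spaces of dimension at most $D$, $D^m$ and $WD^{m-1}$. Evaluating a form on $n$ vectors is linear in the form and in each vector, so $T_q(\beta_{\pi_1},\dots,\beta_{\pi_n})$ is a fixed trilinear form in $X,Y,Z$. No label occurs twice within any one of $X,Y,Z$. For independent copies, the query and the $n$ links are therefore independent and uniform, as in the free test. Theorem \ref{thm:triangle} applies with $r_1r_2r_3=D^{2m}W$.
\end{proof}

We next extract such forms from a scheme. For $q=(x_0,x_n)$, define
\[
g_q=f_{(x_0,+1),(x_n,+1)}-f_{(x_0,+1),(x_n,-1)}\qquad;\qquad T_q(v_1,\dots,v_n)=\partial_{v_1}\cdots\partial_{v_n}g_q.
\]
Since $g_q$ has degree at most $n$, this iterated directional derivative is constant, and $T_q$ is an $n$-linear form. It depends linearly on $g_q$, so the $T_q$ span a space of dimension at most $W$. The only monomial of degree at most $n$ that is odd in each of $n$ variables is their product. Hence, for every $v_0\in\R^D$,
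\begin{equation}\label{eq:polar}
T_q(v_1,\dots,v_n)=\avg_{\tau\in\{\pm1\}^n}\tau_1\cdots\tau_n\,g_q\Big(v_0+\sum_{i=1}^n\tau_iv_i\Big).
\end{equation}

For $\sigma,\tau\in\{\pm1\}^n$, form a graph by inserting each $\pi_i$ with sign $\sigma_i$ and each $e_{ij}$ with sign $\tau_i\xi_{ij}$. With $Y_i=\sum_j\xi_{ij}\beta_{e_{ij}}$, its embedding is
\[
G_{\sigma\tau}=G_0+\sum_i\sigma_i\beta_{\pi_i}+\sum_i\tau_iY_i,
\]
where $G_0$ does not depend on $\sigma,\tau$. Write $\bar\sigma=\sigma_1\cdots\sigma_n$, $\bar\tau=\tau_1\cdots\tau_n$, and
\[
\lambda=T_q(\beta_{\pi_1},\dots,\beta_{\pi_n})\qquad;\qquad\zeta=T_q(Y_1,\dots,Y_n).
\]
By \eqref{eq:polar}, the signal $\lambda$ and the noise $\zeta$ are signed averages of the same scores:
\begin{equation}\label{eq:fourier}
\lambda=\avg_{\sigma,\tau}\bar\sigma\,g_q(G_{\sigma\tau})\qquad;\qquad\zeta=\avg_{\sigma,\tau}\bar\tau\,g_q(G_{\sigma\tau}).
\end{equation}

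Call the test \emph{clean} if all independently drawn labels are distinct. At most $2h+1$ labels are drawn from each $V_i$, so this fails with probability at most $(n+1)\binom{2h+1}{2}/N\le k^2/N$. In a clean test, each of the $4^n$ graphs has at most $2n(h+1)\le k$ edges and degrees at most $L$. Moreover, exactly one walk of length $n$ starts at $(x_0,+1)$, and it ends at $(x_n,\bar\sigma)$.

\subsection{Limits on Correct Recovery}
\begin{theorem}[Arbitrary Schemes: Correct Recovery]\label{thm:lower}
In each of the three cases, let $0<\delta\le c/R$ and $|V|\ge2(n+1)\lceil k^2/\delta\rceil$. If a scheme on $V$ with memory $D$ and width $W$ has error at most $\delta$, then
\[
\min\{k,\log(1/\delta)\}\le CR/H.
\]
\end{theorem}
\begin{proof}
Run the test with $N=\lceil k^2/\delta\rceil$, independently of the scheme. Except with probability $\delta'=(4^n+1)\delta$, the test is clean and $\bar\sigma g_q(G_{\sigma\tau})>0$ for all $\sigma,\tau$. In that event \eqref{eq:fourier} gives $\lambda=\avg|g_q(G_{\sigma\tau})|$, so
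\begin{equation}\label{eq:success}
\lambda>0\quad\text{and}\quad|\zeta|\le\lambda.
\end{equation}
Fix a realization of the scheme for which \eqref{eq:success} fails with probability at most $\delta'$ over the test.

The scores have no prescribed scale, so we normalize each query separately. Call $q$ \emph{good} if \eqref{eq:success} fails with probability at most $2\delta'$ given $q$. At least half of the queries are good. Let $\mu_q$ be a median of $\lambda$ given $q$. For $c$ small we have $2\delta'<\frac12$, so $\mu_q>0$ for good $q$.

Given $q$, the variables $\lambda$ and $\zeta$ are independent, and \eqref{eq:success} fails if $\lambda\le\mu_q<|\zeta|$. For good $q$ it follows that $\Prob(|\zeta|>\mu_q\mid q)\le4\delta'$. Put $\widetilde T_q=T_q/\mu_q$ for good $q$ and $\widetilde T_q=0$ otherwise. These forms still span a space of dimension at most $W$, and
\[
\Prob\big(\widetilde T_q(\beta_{\pi_1},\dots,\beta_{\pi_n})\ge1\big)\ge\tfrac14\qquad;\qquad
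\Prob\big(|\widetilde T_q(Y_1,\dots,Y_n)|>1\mid q\big)\le4\delta'.
\]
Let $t=\min\{h,\lfloor\frac12\log(1/(4\delta'))\rfloor\}$. For $c$ small, $t$ is a positive integer and is at least a constant times $\min\{k,\log(1/\delta)\}$. Apply Theorem \ref{thm:path}, and apply Theorem \ref{thm:tails} conditionally on $q$. For constants $c_1,C_1$ that do not depend on $c$, we get
\[
\frac{c_1}{R}\le\E\,\chi\big(\widetilde T_q(\beta_{e_{11}},\dots,\beta_{e_{n1}})\big)\le\frac{C_1}{tH}+C_1\delta.
\]
If $c\le c_1/(2C_1)$, then $t\le2C_1R/(c_1H)$, as required.
\end{proof}

\subsection{Limits on Mean-Square Error}
\begin{theorem}[Arbitrary Schemes: Mean-Square Error]\label{thm:mse}
Suppose every finite vertex set has a scheme with memory $D$, width $W$ and mean-square error at most $\varepsilon^2$. In each of the three cases, $\varepsilon^2\ge c\min(1,H/R)$.
\end{theorem}
\begin{proof}
Assume $\varepsilon\le\frac18$ and run the test with any $N$. Given a clean test, $\|g_q(G_{\sigma\tau})-\bar\sigma\|_{L^2}\le2\varepsilon$ over the randomness of the scheme. The same holds for the graphs containing only the path links. Applying \eqref{eq:polar} to the latter gives $\|\lambda-1\|_{L^2}\le2\varepsilon$, so $\Prob(2\lambda<1)\le\frac14$. By Markov's inequality, with probability at least $\frac23$ over the scheme, the forms $2T_q$ satisfy the hypothesis of Theorem \ref{thm:path}. Writing $\theta=T_q(\beta_{e_{11}},\dots,\beta_{e_{n1}})$, we obtain $\E\chi(2\theta)\ge c/R$.

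On the other hand, \eqref{eq:fourier} gives $\zeta=\avg_{\sigma,\tau}\bar\tau\,(g_q(G_{\sigma\tau})-\bar\sigma)$. Cleanness does not depend on the signs $\xi_{ij}$ or on the order of the nuisance links in a layer. Expanding $\zeta^2$ and averaging over these signs therefore gives
\[
H\,\E[\theta^2\mathbf 1_{\rm clean}]=\E[\zeta^2\mathbf 1_{\rm clean}]\le4\varepsilon^2.
\]
Thus $c/R\le16\varepsilon^2/H+k^2/N$. Let $N\to\infty$.
\end{proof}

\section{Binding Comparison Summary}
\subsection{Optimal Memory-Capacity Scaling}
Let $\delta^*$ be the infimum of the $\delta>0$ for which every finite vertex set has a scheme with memory $D$, width $W$ and error at most $\delta$. Define $\mathrm{MSE}^*$ in the same way for mean-square error.

\begin{theorem}[Optimal Memory-Capacity Scaling]\label{thm:main}
Fix $n\ge1$ and $L\ge2$. There are constants $c,C$, depending only on $n$ and $L$, such that the following holds. Let $k\ge C$, $D\le ck^2$ and $D\le W\le\infty$, and put
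\[
\Ex=\begin{cases}
D^m/k^{n}&n=2m-1,\\[2pt]
D^m\min(k,\sqrt W)/k^{n}&n=2m.
\end{cases}
\]
Then:
\begin{enumerate}
\item $\min(ck^{-n-1},e^{-C\Ex})\le\delta^*\le4e^{-c\Ex}$. In particular, $\log(1/\delta^*)=\Theta(\Ex)$ when $\Ex\ge\log k$.
\item $c\min(1,1/\Ex)\le\mathrm{MSE}^*\le C\min(1,1/\Ex)$.
\end{enumerate}
For $\Ex\ge C$, one rectangular embedding attains both upper bounds.
\end{theorem}
\begin{proof}
Since $D\le k^2$, we have $\Ex\le D^m/k^{2m-1}\le D/k$.

If $\Ex$ is below any given constant, identically zero scores give both upper bounds, because $(A^n)_{uw}\le L^n$. Assume then that $\Ex$ is large, so that $D\ge nk$. Put
\[
a=\begin{cases}k&n\text{ odd}\\ \lfloor\min(k,\sqrt W)\rfloor&n\text{ even}\end{cases}
\qquad;\qquad b=\Big\lfloor\frac{D}{na}\Big\rfloor\ge\frac{D}{2na}.
\]
Take $d_i=a$ for even $i$ and $d_i=b$ for odd $i$. The memory is $nab\le D$. The width is $ab\le W$ for odd $n$ and $a^2\le W$ for even $n$. Also $b\le k$: this is clear for odd $n$, and for even $n$ it follows from $a\ge\sqrt D/2$. Finally, $d_0\cdots d_n$ equals $(ab)^m$ for odd $n$ and $a(ab)^m$ for even $n$, so $Q\ge c\Ex$. Corollary \ref{cor:upper}, and Theorem \ref{thm:upper} with $p=2$, give the upper bounds.

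For the lower bounds, use case (i) if $n$ is odd, case (ii) if $n$ is even and $W\ge k^2$, and case (iii) otherwise. In each case $R/H\le C\Ex$ and $R\le k^{n+1}$. Theorem \ref{thm:mse} gives the bound on $\mathrm{MSE}^*$. If error $\delta$ is attainable on every finite vertex set, Theorem \ref{thm:lower} shows that either $\delta>ck^{-n-1}$ or $\min\{k,\log(1/\delta)\}\le C\Ex$. When $D/k^2$ is small enough, $C\Ex<k$, so the second alternative gives $\delta\ge e^{-C\Ex}$.
\end{proof}

\begin{corollary}[Optimal Memory]\label{cor:memory}
Fix $n\ge1$ and $L\ge2$, and let $k\ge C$ and $e^{-ck}\le\delta\le k^{-n-2}$. The least memory with which error $\delta$ is attainable on every finite vertex set is
\[
\Theta\big(k^{2-1/m}\log^{1/m}(1/\delta)\big).
\]
Among closed schemes it is $\Theta\big((k^n\log(1/\delta))^{2/(n+1)}\big)$. All constants depend only on $n$ and $L$.
\end{corollary}
\begin{proof}
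In the range of Theorem \ref{thm:main}, $\Ex=D^m/k^{2m-1}$ for $W=\infty$ and $\Ex=D^{(n+1)/2}/k^n$ for $W=D$. For the given $\delta$, the theorem says that $\Ex\ge c\log(1/\delta)$ is necessary and $\Ex\ge C\log(1/\delta)$ is sufficient. The sufficient value of $D$ lies in that range when $\log(1/\delta)/k$ is small enough. Memories above that range already satisfy the claimed lower bounds, since $\log(1/\delta)\le k$.
\end{proof}

\begin{corollary}[Optimal Edge Composition]\label{cor:degree}
Let $n=2$, $L\ge2$, $k\ge C$ and $e^{-ck/L^4}\le\delta\le k^{-3}$. The least memory with which error $\delta$ is attainable on every finite vertex set is $\Theta(kL\log(1/\delta))$. Here all constants are absolute.
\end{corollary}
\begin{proof}
The hypotheses force $L\le k$, and Theorem \ref{thm:degree} gives the upper bound. If $D\ge k^2$, then $D\ge kL\log(1/\delta)$ already. Otherwise $\delta\le c/D$, and case (ii) of Theorem \ref{thm:lower} gives $\log(1/\delta)\le CD/(kL)$.
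\end{proof}

\subsection{Scope of the Bounds}
The upper bounds hold for every vertex set. The lower bound on error probability needs on the order of $k^2/\delta$ available vertices, which is polynomial in $k$ when $1/\delta$ is. It matches the upper bound once $\Ex\ge\log k$, which is the scale required for a union bound over $k^2$ queries. For smaller $\Ex$ we determine the optimal mean-square error but not the optimal error probability. For $n\ge3$ we have not optimized the dependence on $L$ or $n$.

\section{Conclusion}
Alternating long and short spherical codes lets a bind-and-sum embedding compose edges with the same memory, up to a constant factor, that it needs to detect them. More generally, walks of length $2m$ cost no more than walks of length $2m-1$, again up to a constant factor. In the ranges above, no other binding operation or score of the same degree does better. The gain over tensor-spherical embeddings comes entirely from letting the composed embedding, held in factored form, occupy a larger space than the stored one. Among closed schemes, the exponents predicted by Qiu are optimal at every order.

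\end{document}
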